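# Componentwise minimax estimators of three or more ordered exponential scale parameters are inadmissible under moderately asymmetric linex loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ exponential populations with known locations, ordered scale parameters and sample sizes $n_1,\dots,n_k$, under linex loss with shape parameter $p$. An estimator is *componentwise minimax* if each of its components is at least as good as the best equivariant estimator. Suppose that $k\ge3$ and that $|p|\le n_i+1$ for the last three populations. We prove that every componentwise minimax estimator is inadmissible under the sum of the losses. No smoothness, equivariance or Bayes form is assumed, and the dominating estimator is obtained by an existence argument. The dimension is sharp: for $k=2$ and every $p$, an admissible componentwise minimax estimator exists. For many samples of a common size $n$, the risk improvement at a point with widely separated scales can approach $100\%$ if $-(n+1)\le p\le0$, and can exceed $99\%$ if $n=3$ and $p=0.5$. The inadmissibility theorem also holds for ordered normal means with known variances under squared error. With $n_i-1$ in place of $n_i$, it holds for translation invariant estimators when the exponential locations are unknown.

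**Keywords:** Decision theory; Order restriction; Linex loss; Componentwise minimaxity; Inadmissibility; Stein's phenomenon.

## 1 Introduction

The ordering of several parameters is often known before any data are collected. When a product is redesigned between rounds of life testing, for instance, its mean lifetime should not fall from one round to the next. An engineer who reports all these lifetimes would like two guarantees. Each estimate should be at least as accurate as the one that ignores the ordering, and the report as a whole should not be improvable. This paper asks whether both can be had. General accounts of order restricted estimation are given by Barlow et al. (1972) and van Eeden (2006).

For $i=1,\dots,k$, let $X_{i1},\dots,X_{in_i}$ be independent samples from the densities
$$\sigma_i^{-1}\exp\{-(x-\mu_i)/\sigma_i\},\qquad x>\mu_i, \tag{1.1}$$
where $\sigma_1\le\dots\le\sigma_k$. The loss in estimating $\sigma_i$ by $\delta_i$ is $L(\delta_i/\sigma_i)$, where
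$$L(u)=\varphi(u-1),\qquad \varphi(v)=p^{-2}(e^{pv}-1-pv). \tag{1.2}$$
This is the linex loss (Zellner, 1986), normalized so that $p=0$ gives $\varphi(v)=v^2/2$. All formulas at $p=0$ are read as limits. We write $R_i$ for the risk of the $i$-th component. Admissibility and domination of a vector of estimates refer to $R=\sum_iR_i$.

Much of the literature constructs estimators that give the first guarantee. For normal means, see Cohen and Sackrowitz (1970) and Lee (1981). For scale parameters, see Kubokawa and Saleh (1994), Vijayasree et al. (1995) and Garg and Misra (2021). Kayal and Patra (2023) obtained such estimators for the model (1.1)–(1.2) and every $k$, by the method of Brewster and Zidek (1974).

Without a restriction, only the best equivariant estimator gives the first guarantee, and the second is a question about that one estimator (Stein, 1956; Berger, 1980). Efron and Morris (1972) studied the resulting conflict between individual and total risk. Under an ordering, the first guarantee defines a large class of estimators, which might well contain an admissible one. The closest earlier results concern the Bayes estimator for the uniform prior. Blumenthal and Cohen (1968) studied it for two ordered locations. For normal means in a polyhedral cone, Tsukuma and Kubokawa (2008) showed that it is admissible in one or two dimensions and inadmissible in higher dimensions. We know of no earlier result that covers the whole class.

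Put
$$b(n,p)=\frac{p}{4n}\tanh\frac{p}{2(n+1)} .$$
Our main result, Theorem 2.4, is for known locations and $k\ge3$. It shows that the class contains no admissible estimator, provided that
$$b(n_{k-2},p)+b(n_{k-1},p)+b(n_k,p)<1. \tag{1.3}$$
Since $b(n,p)<1/4$ when $|p|\le n+1$, condition (1.3) holds in the range stated in the abstract. In particular, it holds for all sample sizes when $|p|\le2$.

The proof starts from an exact identity for the linex risk, a finite difference analogue of the information inequality argument of Hodges and Lehmann (1951). The identity implies that a prior against which a minimax component is nearly Bayes cannot decay quickly in that coordinate. Moving the three largest parameters in turn, we find that the prior mass must grow faster than the square of the distance, which is impossible for a finite prior. The link between admissibility and nearly Bayes rules is due to Stein (1955), and the role of quadratic growth goes back to Brown (1971).

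Section 2 deals with known locations. It contains the main theorem, its normal analogue, the size of the improvement and the case $k=2$. Section 3 treats unknown locations, and Section 4 concludes.

## 2 Ordered scale parameters with known locations

Take $\mu_i=0$. The statistics $S_i=\sum_jX_{ij}\sim\mathrm{Gamma}(n_i,\sigma_i)$ are independent and sufficient. As the loss is convex, we consider only nonnegative, nonrandomized estimators based on them. Put
$$\theta_i=\log\sigma_i,\qquad X_i=\log S_i,\qquad \Theta=\{\theta:\theta_1\le\dots\le\theta_k\}.$$
Then $X_i-\theta_i$ has density $g_{n_i}$, where $g_n(z)=\exp(nz-e^z)/\Gamma(n)$. The best scale equivariant estimator (BSEE) of $\sigma_i$ is $c_{n_i}S_i$ and has constant risk $r_{n_i}$, where
$$c_n=p^{-1}\big(1-e^{-p/(n+1)}\big),\qquad r_n=(n+1)\,\varphi\big(-1/(n+1)\big).$$
It remains minimax on $\Theta$ (Marchand and Strawderman, 2012). Accordingly, we call $\delta$ *componentwise minimax* if $R_i(\theta,\delta)\le r_{n_i}$ for all $i$ and all $\theta\in\Theta$.

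The letter $C$ denotes a positive constant that may change from one occurrence to the next. It never depends on the estimator or on a prior. We write $\omega(v)=\min(v^2,|v|)$, and note that $\varphi\ge\omega/C$.

### 2.1 An identity for the linex risk

Fix $i$ and write $n,S,X,\delta$ for $n_i,S_i,X_i,\delta_i$. Let $Y=(X_j)_{j\ne i}$, and let $Q$ be a finite mixture of possible distributions of $Y$. Let $E_t$ denote expectation when $\theta_i=t$ and $Y\sim Q$ is independent of $X$. We say that $\delta$ is *minimax on $[0,T]$* if
$$R(t):=E_tL(e^{-t}\delta)\le r_n\qquad(0\le t\le T).$$
A change of unit for $S$ and $\delta$ brings any interval to this form. Our constants will not depend on $Q$ or $T$. Define
$$h=\frac p{n+1},\quad q=e^{-h}=1-pc_n,\quad H=|h|+1,\quad f(X,Y)=\frac{\delta}{c_nS}-1,\quad V_t=e^{-t}(\delta-c_nS),$$
$$\beta(t)=E_tV_t,\quad \alpha(t)=E_t|V_t|,\quad \Phi(t)=qE_t\varphi(V_t/q),\quad B(t)=\int_0^1\beta(t-uh)\,du .$$

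**Lemma 2.1.** *If $\delta$ is minimax on $[0,T]$, then $\alpha\le C$ on $[0,T]$. Moreover, for $H\le t\le T-H$,*
$$R(t-h)-r_n=\frac{B'(t)}{n+1}+\Phi(t),\qquad |B(t)|\le\frac{C}{\min(t,T-t)}. \tag{2.1}$$

**Proof.** The loss grows at least linearly, so $\alpha\le C$. It follows that $\beta$ is smooth on $(0,T)$.

Let $p\ne0$. Multiplying the density of $S$ at $t-h$ by $\exp\{p(c_nSe^{h-t}-1)\}$ gives $q$ times its density at $t$. Also $V_{t-h}=V_t/q$. Hence
$$R(t-h)-r_n=\frac{qE_t(e^{pV_t/q}-1)-p\beta(t-h)}{p^2}=\Phi(t)+\frac{\beta(t)-\beta(t-h)}p ,$$
which is the identity. For $p=0$, expand the square and use $\beta'(t)=E_t[(Se^{-t}-n-1)V_t]$.

Thus $B'\le-(n+1)\Phi\le-\beta^2/C$, by Jensen's inequality and the boundedness of $\beta$. If $[t,t+2H]\subset[H,T-H]$, a second use of Jensen's inequality gives
$$B(t)-B(t+2H)\ge C^{-1}\int_{t+H-1}^{t+H}B^2\ge C^{-1}\min_{[t,t+2H]}B^2 .$$
Suppose $B(t)>0$. The bounded numbers $B_j=B(t-2Hj)$ satisfy $B_{j+1}\ge B_j+B_j^2/C$, so $0<1/B_{j+1}\le1/B_j-1/C$ as long as the arguments stay in $[H,T-H]$. This gives $B(t)\le C/t$. If $B(t)<0$, argue in the same way with $-B(t+2Hj)$. $\square$

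Now take $T=4\ell$, and let $E$ denote expectation under $Q$. Since $\Phi(t)\ge C^{-1}E\int_{t-1}^{t+1}\omega(f)\,dx$, Lemma 2.1 gives
$$E\int_d^{3\ell}\omega(f)\,dx\le C/d\qquad(H\le d\le\ell). \tag{2.2}$$
Let $H\le d\le\ell/3$ and $\Lambda=\log(\ell/d)$, so that $\Lambda>1$. Integrating $-tB'(t)$ by parts, and using $\int_d^\ell(B-\beta)=O(1)$, we obtain
$$(n+1)\int_d^\ell t\Phi(t)\,dt\le\int_d^\ell\beta(t)\,dt+C\le C\Lambda. \tag{2.3}$$
As $|f|\le x\omega(f)+1/x$ for $x\ge1$, these bounds imply
$$E\int_d^{3\ell}\{x\omega(f)+|f|\}\,dx\le C\Lambda,\qquad E\int_\ell^{2\ell}|f|\,dx\le C. \tag{2.4}$$

### 2.2 Priors against which the estimator is nearly Bayes

Fix $y$ and a nonzero finite measure $\nu$ with finite support on the line. Define
$$m(x)=\int g_{n+1}(x-t)\,\nu(dt),\qquad J_x(z)=\int L(ze^{-t})g_n(x-t)\,\nu(dt),$$
and let $\rho(x)=J_x(\delta(x,y))-\min_zJ_x(z)$. Thus $\int\rho$ is the excess Bayes risk of $\delta(\cdot,y)$. The next lemma says that $m$ decays slowly when this excess is small.

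**Lemma 2.2.** *Let $b'>b(n,p)$. There are constants $d_0$ and $C$, depending only on $n,p,b'$, with the following property. Let $d\ge d_0$ and $\ell\ge3d$, and let $\delta$ be minimax on $[0,4\ell]$. Then there is a set $A$ with $Q(A)\ge1/C$ such that*
$$\min_{[\ell,2\ell]}m\ \ge\ C^{-1}(\ell/d)^{-b'}\Big\{w-\ell(\ell/d)^{C}\int\rho(x)\,dx\Big\} \tag{2.5}$$
*for every $y\in A$, every $\nu$, and every $w>0$ such that $m\ge w$ on $[d,d+4H]$.*

**Proof.** Put $\lambda=(1+q^{-1})/2$ and $\kappa_0=|1-q^{-1}|/2$. A calculation gives $q\kappa_0^2/(2\lambda nc_n)=b(n,p)$. Choose $\kappa>\kappa_0$ such that $b'':=q\kappa^2/(2\lambda nc_n)<b'$, and then fix a sufficiently small $\eta>0$. The constants in terms written $O(\eta)$ depend only on $n$ and $p$. Other constants may also depend on $\kappa$, $b'$ and $\eta$.

*Step 1: choice of $A$.* The convex conjugate of $\varphi$ is $z^2/2+O(|z|^3)$ near zero. Hence, for large $t$,
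$$\kappa\alpha(t)\le\lambda(n+1)t\Phi(t)+\frac{q\kappa^2}{2\lambda(n+1)t}+\frac C{t^2}. \tag{2.6}$$
We have $\beta(t)=nc_nE\int f(x,Y)g_{n+1}(x-t)\,dx$, and the same formula holds for $\alpha$ with $|f|$. The tails of $g_{n+1}$ are bounded by a multiple of $g_{n+1}$ itself, so
$$\Big|\int_d^\ell g_{n+1}(x-t)\,dt-1_{[d,\ell]}(x)\Big|\le C\{g_{n+1}(x-d)+g_{n+1}(x-\ell)\}.$$
Let $\Xi(y)=(n+1)\int_d^\ell(\lambda f-\kappa|f|)\,dx$. Using $\alpha(d)+\alpha(\ell)\le C$, and then (2.6) and (2.3), we find
$$E\,\Xi\ge\frac{n+1}{nc_n}\int_d^\ell(\lambda\beta-\kappa\alpha)\,dt-C\ge-b''\Lambda-C.$$

Define $\tilde\Xi$ in the same way from $f1\{|f|\le1\}$. Then $|\Xi-\tilde\Xi|\le C\int_d^\ell\omega(f)$. By the Cauchy–Schwarz inequality and (2.4), $E\tilde\Xi^2\le C\Lambda^2$. For a suitable constant, $Z=\tilde\Xi+b'\Lambda+C$ therefore has $EZ\ge(b'-b'')\Lambda$, and
$$Q(Z>0)\ge(EZ)^2/EZ^2\ge1/C .$$
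Take $d_0$ large and apply Markov's inequality to (2.2) and (2.4). This gives a set $A$ with $Q(A)\ge1/C$ on which
$$\int_d^{3\ell}\omega(f)\le\frac{\eta^3}2,\quad\int_d^{3\ell}|f|\le C\Lambda,\quad\int_\ell^{2\ell}|f|\le C,\quad\Xi\ge-b'\Lambda-C. \tag{2.7}$$
Fix $y\in A$ from now on.

*Step 2: a lower bound for $\rho$.* Write $s=e^x$ and
$$W(s)=\log\int\exp\{-(n+1)t-se^{-t}\}\,\nu(dt),\qquad \psi(z)=\frac{W(s-pz)-W(s)}p .$$
The function $W$ is decreasing and convex on the whole line. Hence $\psi$ increases from $\psi(0)=0$ to infinity, and it is convex for $p\ge0$ and concave for $p\le0$. Differentiation gives
$$J_x'(z)=\frac{n\,m(x)}s\,\varphi'(\psi(z)-1).$$

Suppose $|f(x,y)|\le\eta$. If $p\le0$, put $z^*=\delta$ and $a=\psi(\delta)$. If $p>0$, put $z^*=\psi^{-1}(1)$ and $a=\delta/z^*$. In both cases
$$z^*\in\{\delta,\delta/a\},\qquad\psi(z^*)=az^*/\delta .$$
Between $\delta/a$ and $\delta$, the difference $\psi(z)-az/\delta$ vanishes or has the sign of $a-1$. Integrating $J_x'$ from $\delta/a$ to $\delta$ therefore yields
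$$\rho(x)\ge\frac{n\,m(x)\,\delta}{s}\,\frac{\varphi(a-1)}a\ge C^{-1}m(x)\min\{(a-1)^2,1\}. \tag{2.8}$$
Call $x$ *good* if $|f|\le\eta$ and $|a-1|\le\eta$.

*Step 3: the slope of $\log m$.* Put $w_1=we^{-C_1\Lambda}$, with $C_1$ to be chosen in Step 4. We may assume that $\int\rho\le w_1/(C_2\ell)$ for a large constant $C_2$. Otherwise the right side of (2.5) is negative once $C$ is large enough.

Let $x_1$ be the largest point of $[d+4H,3\ell]$ such that $m\ge w_1$ on $[d,x_1]$. By (2.7) and (2.8), the points of $[d,x_1]$ that are not good have total length less than $\eta$.

Put $\xi(x)=-c_ne^xW'(e^x)$. At a good point, the average of $-W'$ over the interval with endpoints $s$ and $s-pz^*=qs(1+O(\eta))$ equals
$$a/\delta=(1+O(\eta))/(c_ns).$$
Since $-W'$ is nonincreasing, $\xi\le\max(1,q)+O(\eta)$ at the logarithm of the right endpoint, and $\xi\ge\min(1,q)-O(\eta)$ at the logarithm of the left endpoint. Every point of $[d+H,x_1-H]$ has a point of the first kind within $O(\eta)$ to its left, and one of the second kind within $O(\eta)$ to its right. As $e^{-x}\xi(x)$ is nonincreasing,
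$$\min(1,q)-O(\eta)\le\xi\le\max(1,q)+O(\eta)\quad\text{on }[d+H,x_1-H]. \tag{2.9}$$
The same monotonicity bounds $\xi$ on $[x_1-H,x_1]$. So $U=\log m$, whose derivative is $n+1-\xi/c_n$, satisfies $|U'|\le C$ on $[d+H,x_1]$.

Let $\bar U(x)=\int_0^1U(x-uh)\,du$. On $[d+2H,x_1-2H]$ we have $|\bar U-U|\le C$, $|\bar U'|\le C$ and
$$\bar U'(x)=(n+1)\{1-\psi(c_ns)\}.$$
At a good point, the mean value theorem between $c_ns$ and $z^*$ gives
$$1-\psi(c_ns)=\lambda_xf+O(|a-1|).$$
Here $\lambda_x=(1+O(\eta))\,\xi(x')/q$ for some $x'=x-h+O(\eta)$. By (2.9), $|\lambda_x-\lambda|\le\kappa_0+O(\eta)\le\kappa$. Together with (2.8), this shows that
$$\bar U'\ge(n+1)(\lambda f-\kappa|f|)-C\omega(f)-C\sqrt{\rho/m}. \tag{2.10}$$
At a point that is not good, $\omega(f)+\sqrt{\rho/m}\ge(1+|f|)/C$. Since $\bar U'$ is bounded, (2.10) holds there too, after increasing $C$.

*Step 4: integration.* We have $\int_d^{x_1}\sqrt{\rho/m}\le(3\ell\int\rho/w_1)^{1/2}\le C$. Integrating (2.10) and using the first bound in (2.7), we get
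$$U(x)\ge\log w+(n+1)\int_d^x(\lambda f-\kappa|f|)-C\qquad(d+4H\le x\le x_1),$$
with $C$ independent of $C_1$. By the second bound in (2.7), $U(x_1)\ge\log w-C\Lambda$. This exceeds $\log w_1$ if $C_1$ is large, and so $x_1=3\ell$. The last two bounds in (2.7) now give $U\ge\log w-b'\Lambda-C$ on $[\ell,2\ell]$. $\square$

We return to vector estimators, with $k\ge3$. Put $\theta_0=X_0=0$ and
$$P\theta=(\theta_i-\theta_{k-3})_{i=k-2,\,k-1,\,k}\in\mathbb R^3 .$$
Let $\pi$ be a nonzero finite measure with finite support in $\Theta$, and let $\bar\pi$ be its image under $P$. Define
$$\mathcal E(\pi)=\int R(\theta,\delta)\,d\pi-\inf_{\delta'}\int R(\theta,\delta')\,d\pi,\qquad F(\pi)=\sup_D\frac{\bar\pi(D)}{(\text{side of }D)^{\gamma_0}},$$
where $D$ runs over axis-parallel cubes of side at least one. Thus $F$ is a Frostman type constant of $\bar\pi$, and $0<F<\infty$.

**Lemma 2.3.** *Assume (1.3), and let $2<\gamma_0<3-\sum_{i=k-2}^kb(n_i,p)$. If $\delta$ is componentwise minimax, then $F(\pi)\le C\mathcal E(\pi)$ for all $\pi$. The constant depends only on $\gamma_0$, $p$ and the $n_i$ with $i\ge k-3$.*

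**Proof.** Choose $b_i'>b(n_i,p)$ with $\gamma_0<3-\sum b_i'$, and a value $d_0$ for which Lemma 2.2 applies to all three indices. Let $K$ be large. Constants $C$ do not depend on $K$, while constants $C_K$ may.

*Step 1: a starting cube.* Take a cube of side $M_0\ge1$ and mass at least $FM_0^{\gamma_0}/2$. By the *gaps* we mean the differences $\theta_i-\theta_{i-1}$ with $i\ge\max(2,k-2)$. They are linear functions of $P\theta$. Let $N$ be a large integer, independent of $K$.

If $M_0\ge N\log^2K$, cut the cube into $N^3$ cubes of side $M=M_0/N$. At most $CN^2$ of them both meet $P\Theta$ and contain a point where some gap is at most $20M$. Their total mass is at most $CN^{2-\gamma_0}FM_0^{\gamma_0}$, which is below $FM_0^{\gamma_0}/4$ for large $N$. Let $D_0$ be the heaviest of the other cubes, and put $d_1=M$.

If $M_0<N\log^2K$, let $D_0$ be a cube of side $M=N\log^2K$ containing the original one, and put $d_1=0$.

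In both cases
$$M\ge\log^2K,\qquad\bar\pi(D_0)\ge\frac{FM^{\gamma_0}}{C\log^6K}. \tag{2.11}$$

*Step 2: three moves.* We obtain boxes $D_1,D_2,D_3$ by moving the coordinates $i=k,\,k-1,\,k-2$ in turn, with $\ell=100KM,\ 10KM,\ KM$ respectively. A move replaces the side $[z,z']$ of the current box $D$ in direction $i$ by $[z+\ell-3M,\ z'+2\ell+2M]$. It also extends the other two sides by $2M$ at each end. Call the new box $D'$.

Just before coordinate $i$ is moved, its side has length at most $9M$. Moreover, each $\theta\in\Theta$ with $P\theta\in D$ stays in $\Theta$ when $\theta_i$ is changed by any amount in $[-d_1,4\ell+1]$. The room below comes from Step 1. For $i<k$, the preceding move leaves room at least $10\ell-CM$ above.

We claim that
$$\bar\pi(D')\ge\frac{K^{1-b_i'}}{C\log^2K}\,\bar\pi(D)-C_KM^2\mathcal E-K^{-4}FM^{\gamma_0}. \tag{2.12}$$

Split $\{\theta:P\theta\in D\}$ into slices according to the integer parts $u$ of $\theta_{k-3}$ and $v$ of $\theta_i$. For each $u$ there are at most $CM$ slices. Keep the heaviest, and let $w_u$ be its mass. Then $\sum_uw_u\ge\bar\pi(D)/(CM)$.

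For $w_u>0$, let $Q_u$ be the distribution of $Y$ obtained by mixing over this slice with weights $\pi/w_u$, and let $q_u$ be its density. Place the origin of coordinate $i$ at $v+1-d_1$, and set $d=d_1+d_0$. Then $\delta_i$ is minimax on $[0,4\ell]$ under $Q_u$, and $3\le\ell/d\le CK\log^2K$.

Let $A_u$ be the set supplied by Lemma 2.2. Keep only those $y\in A_u$ for which $|y_{k-3}-u|\le C$ and the two unmoved coordinates of $PX$ lie within $C$ of the corresponding sides of $D$. If $C$ is large, this retains half of $Q_u(A_u)$. Each $y$ now belongs to at most $C$ of the sets $A_u$.

For given $y$, weight the whole of $\pi$ by the density of $Y$ at $y$, and let $\nu$ be the $\theta_i$-marginal of the result. The corresponding functions satisfy $\iint\rho\,dx\,dy\le\mathcal E$. The contribution of the slice alone gives $m(x,y)\ge w_uq_u(y)/C$ for $x\in[d,d+4H]$.

Integrate (2.5) over $[\ell,2\ell]\times A_u$ and sum over $u$. If $\Omega$ is the union of these regions in the original coordinates, we obtain
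$$\int_\Omega m\ge\frac{K^{1-b_i'}}{C\log^2K}\,\bar\pi(D)-C_KM^2\mathcal E .$$

For large $K$, the set $P\Omega$ lies in $D'$ at distance at least $M$ from its complement. Also $m$ is the convolution of $\pi$ with a probability density whose image under $P$ has exponential tails. The $j$-neighbourhood of $D'$ has $\bar\pi$-mass at most $F(CKM+2j)^{\gamma_0}$. Summing over distances gives
$$\int_\Omega m\le\bar\pi(D')+CF(KM)^{\gamma_0}e^{-M/C}.$$
Since $M\ge\log^2K$, this proves (2.12).

*Step 3: comparison.* The box $D_3$ lies in a cube of side $CKM$. By (2.11) and three uses of (2.12),
$$F(CKM)^{\gamma_0}\ge\bar\pi(D_3)\ge\Big(\frac{K^{3-\sum b_i'}}{C\log^{12}K}-1\Big)FM^{\gamma_0}-C_KM^2\mathcal E .$$
As $3-\sum b_i'>\gamma_0$, a fixed large $K$ gives $FM^{\gamma_0}\le C_KM^2\mathcal E$. The lemma follows because $M\ge1$ and $\gamma_0>2$. $\square$

### 2.3 Improving upon componentwise minimax estimators

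Lemma 2.3 leads to the main result.

**Theorem 2.4.** *Let $k\ge3$, assume (1.3), and let $\gamma>2$. There is an $\varepsilon_0>0$, depending only on $\gamma$, $p$ and the $n_i$ with $i\ge k-3$, with the following property. For every componentwise minimax $\delta$ and every $\theta^0\in\Theta$, some estimator $\delta'$ satisfies*
$$R(\theta,\delta')\le R(\theta,\delta)-\frac{\varepsilon_0}{(1+|P(\theta-\theta^0)|)^{\gamma}}\qquad\text{for all }\theta\in\Theta. \tag{2.13}$$
*In particular, every componentwise minimax estimator is inadmissible.*

**Proof.** Choose $\gamma_0<\gamma$ in Lemma 2.3. Summation over dyadic shells gives
$$\int(1+|P(\theta-\theta^0)|)^{-\gamma}\,d\pi\le CF(\pi)\le C\mathcal E(\pi).$$
Let $\varepsilon_0$ be the reciprocal of the last constant, and let $\Psi(\theta)$ be the right side of (2.13). Then $\inf_{\delta'}\int R(\theta,\delta')\,d\pi\le\int\Psi\,d\pi$ for every $\pi$.

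Choose $\theta^1,\theta^2,\dots$ so that the points $(\theta^j,\Psi(\theta^j))$ are dense in the graph of $\Psi$. For each $N$, consider the vectors in $\mathbb R^N$ that lie coordinatewise above some risk vector $(R(\theta^j,\delta'))_{j\le N}$. They form a nonempty convex set. Its closure contains $(\Psi(\theta^j))_{j\le N}$, since a separating hyperplane would have nonnegative coefficients and would define a $\pi$ violating the last inequality. So there are estimators $\delta^{(N)}$ with $R(\theta^j,\delta^{(N)})\le\Psi(\theta^j)+1/N$ for $j\le N$.

These estimators are bounded in $L^1$ under $\theta^1$. By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Let $\delta'$ be the limit. Dropping finitely many terms does not change it, so convexity and Fatou's lemma give $R(\theta^j,\delta')\le\Psi(\theta^j)$ for every $j$. Fatou's lemma also shows that $R(\cdot,\delta')$ is lower semicontinuous. The choice of the $\theta^j$ now gives (2.13). $\square$

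**Corollary 2.5.** *Let $k\ge3$ and assume (1.3).*

*(i) Every admissible estimator has a component whose risk exceeds that of the BSEE at some point of $\Theta$.*

*(ii) Put $N=\sum_jn_j$. The estimator with components*
$$\delta_1=\min\Big\{c_{n_1}S_1,\ c_N\sum_{j\le k}S_j\Big\},\qquad\delta_i=\max\Big\{c_{n_i}S_i,\ c_N\sum_{j\le i}S_j\Big\}\quad(i\ge2)$$
*is inadmissible. So is every estimator that improves upon it component by component.*

**Proof.** Part (i) restates the last assertion of Theorem 2.4. The estimator in (ii) is componentwise minimax by Theorem 2.2 of Kayal and Patra (2023), and so are its componentwise improvements. $\square$

The argument also applies to the classical problem of ordered normal means.

**Theorem 2.6.** *Let $X_i\sim N(\theta_i,v_i)$ be independent, with known $v_i$, $\theta\in\Theta$ and $k\ge3$. If $E_\theta(\delta_i-\theta_i)^2\le v_i$ for all $i$ and all $\theta\in\Theta$, then $\delta$ is inadmissible under the loss $\sum_i(\delta_i-\theta_i)^2$.*

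**Proof.** Halve the loss, fix $i$, and put $v=v_i$ and $f=V_t=\delta_i-X_i$. Take $h=0$ and $q=\lambda=1$. Then $R(t)-v/2=v\beta'(t)+\Phi(t)$. Hence Section 2.1 and Step 1 of Lemma 2.2 apply, with $n+1$ replaced by $1/v$, $nc_n$ by $1$, and both $g_n$ and $g_{n+1}$ by the $N(0,v)$ density. Here $b''=\kappa^2/2$, so any $b'>0$ is allowed.

The Bayes action is $x+vU'(x)$, and therefore $\rho=m(f-vU')^2/2$. This gives (2.10) directly, with $\bar U=U$. Define $w_1$ and $x_1$ as before. Step 4, Lemma 2.3 and the proof of Theorem 2.4 are then unchanged. $\square$

### 2.4 The size of the improvement

The constant in (2.13) may be very small, but it allows a large gain to be built in near $\theta^0$. We use the percentage relative risk improvement
$$\mathrm{PRRI}=100\,\{R(\theta,\delta)-R(\theta,\delta')\}/R(\theta,\delta).$$
For $G\sim\mathrm{Gamma}(n,1)$, put $r^*=EL(\min\{1,G/p\})$ if $p>0$, and $r^*=0$ if $p\le0$. Since $pc_n<1$, we have $r^*<r_n$.

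**Theorem 2.7.** *Let $n_1=\dots=n_k=n$, $b(n,p)<1/3$ and $\varepsilon>0$. Suppose that $k$ is sufficiently large, and that $\min_i(\theta^0_{i+1}-\theta_i^0)$ is sufficiently large given $k$. Then every componentwise minimax estimator is dominated on $\Theta$ by an estimator whose PRRI at $\theta^0$ is at least $100(1-r^*/r_n-\varepsilon)$.*

**Proof.** Write $x=X-\theta^0$ and $t=\theta-\theta^0$, and measure $\delta_i$ in the unit $e^{\theta_i^0}$. Put
$$\delta_i^*=\min(1,ae^{x_i})\ \text{ if }|x_i|\le M,\qquad\delta_i^*=c_ne^{x_i}\ \text{ otherwise.}$$
Choose $M$ and $a>0$, with $pa<1$, so that the risk $\tilde r$ of $\delta_i^*$ at $t_i=0$ is less than $r_n$ and as close to $r^*$ as we wish. Put
$$\Delta_i=L(\delta_i^*e^{-t_i})-L(c_ne^{x_i-t_i}),\qquad\zeta=(r_n-\tilde r)/4,\qquad I(t_i)=Eg_n(x_i).$$
The function $E\Delta_i$ of $t_i$ is bounded and continuous, and equals $-4\zeta$ at zero. Both $E|\Delta_i|$ and $I(t_i)$ vanish as $|t_i|\to\infty$. By the Cauchy–Schwarz inequality, the continuous function $I$ has its only maximum at zero.

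For a small $\eta>0$, define
$$\mathcal K=\{x:\max_i|x_i|\le k\},\qquad\chi(x)=1_{\mathcal K}(x)\min\Big[1,\ \exp\sum_i\{g_n(x_i)-I(0)+\eta\}\Big].$$
We show that, for large $k$ and all $t$,
$$E\Big[\chi\sum_i\Delta_i\Big]\le Cke^{-k/C}\Pr(x\in\mathcal K)\le\frac{Ck^4e^{-k/C}}{(1+|Pt|)^3}. \tag{2.14}$$
The second inequality follows from the exponential tails of $g_n$.

For the first, let $E'$ denote expectation given $x\in\mathcal K$. The coordinates remain independent. For each of $g_n(x_i)$, $\Delta_i$ and $|\Delta_i|$, the difference between $E'$ and $E$ tends to zero as $k\to\infty$, uniformly in $t_i$. This is clear for $|t_i|\le k/2$. For $|t_i|>k/2$ both expectations tend to zero. To see this, bound $\Pr(|x_i|\le k)$ below by the probability of a unit interval at $\pm k/2$, and use $pa<1$ and $pc_n<1$.

Let $\mathcal J=\{i:t_i\ge-M'\}$. Within $\mathcal K$, changing one coordinate changes $\chi$ by a bounded factor. Hence, if $M'$ and $k$ are large,
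$$E'[\chi\Delta_i]\le C\,E'|\Delta_i|\,E'\chi\le\zeta E'\chi\qquad(i\notin\mathcal J).$$
It remains to bound $E'[\chi(\zeta k+\sum_{i\in\mathcal J}\Delta_i)]$, in which the $\Delta_i$ are uniformly bounded. There are two cases.

- If $k^{-1}\sum_iI(t_i)<I(0)-2\eta$, Hoeffding's inequality gives $E'\chi\le2e^{-k/C}$.
- Otherwise, for small $\eta$, all but a small fraction of the $t_i$ are close to zero, and $\sum_{i\in\mathcal J}E'\Delta_i\le-2\zeta k$. By Hoeffding's inequality, $\zeta k+\sum_{i\in\mathcal J}\Delta_i$ is positive with conditional probability at most $e^{-k/C}$.

This proves (2.14). At $t=0$ we have $\chi\to1$ in probability, so the left side of (2.14) equals $k(\tilde r-r_n+o(1))$.

Now let $\delta^{(1)}=(1-\chi)\delta+\chi\delta^*$ and $f_i=\delta_i/(c_ne^{x_i})-1$. Use convexity of $L$, and bound $L(\delta_ie^{-t_i})$ below by the tangent at $c_ne^{x_i-t_i}$. Since $g_n(z)$ and $e^z|L'(c_ne^z)|g_n(z)$ decay exponentially in $|z|$, we obtain
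$$R(\theta,\delta^{(1)})-R(\theta,\delta)\le E\Big[\chi\sum_i\Delta_i\Big]+\frac{C_k}{(1+|Pt|)^3}\sum_i\int_{\mathcal K}|f_i|\,dx. \tag{2.15}$$

Let $2\ell=\min_i(\theta^0_{i+1}-\theta^0_i)$. Apply (2.2), with $d=\ell$, to the segment of length $4\ell$ centred at $\theta^0$ in direction $i$. The density of $Y$ is bounded below on $\mathcal K$, so $\int_{\mathcal K}\omega(f_i)\le C_k/\ell$ when $\ell\ge k$. Thus the integrals in (2.15) tend to zero as $\ell\to\infty$, uniformly in $\delta$.

Finally, let $\delta^{(2)}$ be the estimator of Theorem 2.4 with $\gamma=3$. Its constant $\varepsilon_0$ is the same for all $k\ge4$. Fix a small $u>0$ and put $\delta'=(1-u)\delta^{(1)}+u\delta^{(2)}$. By (2.13)–(2.15) and convexity, $\delta'$ dominates $\delta$ when $k$, and then $\ell$, are large. Its gain at $\theta^0$ is at least $(1-u)k(r_n-\tilde r-o(1))$, while $R(\theta^0,\delta)\le kr_n$. $\square$

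For $p>0$ we have $L(u)\le(1-u)^2/2$ on $[0,1]$, which gives $r^*\le p^n/(n+2)!$. For example, if $n=3$ and $p=0.5$, then $r^*<0.00105$ and $r_n>0.1199$. The PRRI in Theorem 2.7 can therefore exceed $99$.

### 2.5 Two populations

The next theorem shows that the condition $k\ge3$ is needed. Its minimaxity part is known (Kubokawa and Saleh, 1994; Garg and Misra, 2021), and we include a short proof. Admissibility is proved by the method of Blyth (1951).

**Theorem 2.8.** *Let $k=2$. For all $p$, $n_1$ and $n_2$, the generalized Bayes estimator for Lebesgue measure on $\Theta$ is componentwise minimax and admissible.*

**Proof.** Let $G_i\sim\mathrm{Gamma}(n_i,1)$ be independent. Then $G=G_1+G_2$ and $V=G_2/G$ are independent. The posterior distribution of $(s_1/\sigma_1,s_2/\sigma_2)$ is that of $(G_1,G_2)$ given $V\le t$, where $t=s_2/(s_1+s_2)$. The estimator is thus $\delta_i=\zeta_i(t)s_i$, where $\zeta_i(t)$ is the zero in $z$ of
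$$K_i(z,t)=E[G_iL'(zG_i);\,V\le t].$$

*Minimaxity.* Given $V$, the expectation of $G_iL'(zG_i)$ has the sign of $zG_i/G-c_{n_1+n_2}$. Hence
$$\{t:\zeta_1(t)<z\}=\{t:K_1(z,t)>0\}\quad\text{and}\quad\{t:\zeta_2(t)>z\}=\{t:K_2(z,t)<0\}$$
are intervals with left endpoint zero, possibly empty. Since $K_i(c_{n_i},1)=0$, the same sign pattern gives $\zeta_1\le c_{n_1}$ and $\zeta_2\ge c_{n_2}$.

Given $V\le t$, the variable $V/t$ has density proportional to $v^{n_2-1}(1-tv)^{n_1-1}$. It is therefore larger than $V$ in the likelihood ratio order. It follows that $K_2(c_{n_2}/t,t)\ge0$, so the zero $\zeta_2(t)$ exists and is at most $c_{n_2}/t$.

Write $S_i=\sigma_iG_i$ with $\sigma_1\le\sigma_2$. The event that $S_2/(S_1+S_2)$ lies in one of the intervals above has the form $\{V<t_{i,z}\}$, where $t_{i,z}$ is at most the right endpoint of that interval. By Fubini's theorem,
$$R_1-r_{n_1}=-\int_0^{c_{n_1}}K_1(z,t_{1,z})\,dz\le0,\qquad R_2-r_{n_2}=\int_{c_{n_2}}^\infty K_2(z,t_{2,z})\,dz\le0 .$$

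*Admissibility.* Put $A_1=s_1$, $A_2=s_1+s_2$ and $\hat\theta_i=\log A_i$. Then $\delta_i=z_iA_i$ with $0<z_i\le c_{n_i}$. Under the posterior, $A_i/\sigma_i=Gv_i$, where $v_i\in(0,1]$ is independent of $G$ and stochastically larger than a fixed beta variable. The variable $\xi_i=Gv_iL'(z_iGv_i)$ has posterior mean zero. Since $pc_{n_i}<1$,
$$E\big[(1+|\xi_i|)(1+|\theta-\hat\theta|)^6\,\big|\,s\big]\le C\quad\text{for all }s. \tag{2.16}$$

With $M_j=e^{j^2}$, define
$$w_j(\theta)=(1+|\theta|)^{-1/j}(1+|\theta|/M_j)^{-3},\qquad\epsilon_j(\theta)=\frac1{j(1+|\theta|)}+\frac1{M_j+|\theta|}.$$
The weight $w_j$ is integrable, and $|\nabla\log w_j|\le3\epsilon_j$. A displacement of length $u$ changes $w_j$ by a factor of at most $(1+u)^4$, and $\epsilon_j$ by a factor of at most $1+u$. So $\hat w=w_j(\theta)/w_j(\hat\theta)$ satisfies $|\hat w-1|\le3\epsilon_j(\hat\theta)(1+|\theta-\hat\theta|)^6$.

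Expand the loss about $z_i$. Keep the nonnegative remainder only on the event $|\theta-\hat\theta|\le C$, which has posterior probability at least $1/2$. By (2.16), for all $z\ge0$ and all large $j$,
$$E\big[\hat w\{L(zGv_i)-L(z_iGv_i)\}\,\big|\,s\big]\ge C^{-1}\omega(z-z_i)-C\epsilon_j(\hat\theta)|z-z_i|\ge-C\epsilon_j(\hat\theta)^2 .$$
Also $(w_j\epsilon_j^2)(\hat\theta)\le CE[(w_j\epsilon_j^2)(\theta)\mid s]$. The excess Bayes risk of $\delta$ under $w_j\,d\theta$ is therefore at most
$$C\int_{\mathbb R^2}w_j\epsilon_j^2\,d\theta\le\frac Cj+C\int_0^\infty\frac{u\,du}{(1+M_ju)^{1/j}(1+u)^5}\longrightarrow0 .$$

If some $\delta'$ dominated $\delta$, strict convexity would make $(\delta+\delta')/2$ strictly better than $\delta$ at every $\theta$. Since $w_j\ge1/16$ for $|\theta|\le1$, the excess Bayes risk would stay bounded away from zero. This is a contradiction. $\square$

## 3 Ordered scale parameters with unknown locations

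Now let the $\mu_i$ be unknown and $n_i\ge2$. Put $X_{i(1)}=\min_jX_{ij}$ and $T_i=\sum_j(X_{ij}-X_{i(1)})$. The sample minima and $T=(T_1,\dots,T_k)$ are jointly sufficient. An estimator based on them is invariant under separate translations of the samples exactly when it is a function of $T$. This class contains the best affine equivariant estimator (BAEE) $c_{n_i-1}T_i$, the restricted maximum likelihood estimator, and the improved estimators of Kayal and Patra (2023).

The $T_i$ are independent $\mathrm{Gamma}(n_i-1,\sigma_i)$ variables whatever the locations. Theorems 2.4 and 2.8, applied to $T$, therefore give the following result.

**Theorem 3.1.** *(i) Let $k\ge3$ and $\sum_{i=k-2}^kb(n_i-1,p)<1$, which holds if $|p|\le n_i$ for these three indices. Suppose each component of $\delta(T)$ is at least as good as the BAEE under the order restriction. Then another function of $T$ has strictly smaller total risk at every parameter point.*

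*(ii) Let $k=2$ and let $p$ be arbitrary. There is an estimator $\delta(T)$ that is at least as good as the BAEE in each component and is admissible among functions of $T$.*

## 4 Conclusion

For two ordered exponential scale parameters with known locations, an estimator can be minimax in each component and admissible as a whole. For three or more this is impossible under condition (1.3), and the same impossibility holds for ordered normal means with known variances under squared error. In these problems, no sequence of componentwise improvements upon the best equivariant estimator can end at an admissible vector.

Three questions remain. We do not know whether (1.3) can be removed, so strongly asymmetric losses are not covered. The dominating estimator in Theorem 2.4 is not explicit. For unknown locations, our result does not cover estimators that use the sample minima.
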